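# The Communication Cost of the Inner Function in Federated Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated compositional AUC maximization leads to a minimax problem in which both an inner map $\mathbb R^d\to\mathbb R^m$ and an outer loss are distributed over devices. Existing algorithms exchange the $m$-dimensional inner value at least as often as the model, and it has been unclear how much of this traffic is necessary. We settle this question for a fixed number of devices. When $C\log(1/\epsilon)\log(m/\epsilon)\le d\le m$, finding an $\epsilon$-stationary point takes

$$\Theta\Big(\frac{d}{\epsilon^2}+m\min\Big\{\frac1{\epsilon^{2}},\frac{\sqrt d}{\epsilon^{3/2}}\Big\}\Big)$$

bits, with no logarithmic gap. The lower bound holds for every randomized interactive protocol, even with unlimited local computation. A deterministic algorithm attains it by communicating the inner Jacobian lazily. We also show that a condition relating $d$ to $\log m$ is necessary: when $m$ is exponentially large, $O(m\,d^{2/3}\epsilon^{-4/3})$ bits suffice.

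## 1 Introduction

Compositional deep AUC maximization [2] trains a classifier on imbalanced data by applying a minimax AUC loss to the result of a gradient step. Zhang et al. [1] brought this model to federated learning by studying the generic problem

$$\min_{x\in\mathbb R^{d}}\max_{y\in\mathbb R^{d_2}}\ \frac1K\sum_{k=1}^K f^{(k)}\Big(\frac1K\sum_{k'=1}^K g^{(k')}(x),\,y\Big),\qquad g^{(k)}:\mathbb R^d\to\mathbb R^m. \tag{1}$$

Both levels of (1) are distributed, so no device knows the point at which its outer function should be evaluated. They asked which variables should therefore be communicated. Their algorithm, LocalSCGDAM, sends an estimate of the inner value along with the model in each of $O(\epsilon^{-3})$ rounds.

This traffic dominates when the inner map has many outputs, for example one per class, task or sample. Large-batch gradient descent ascent reduces it to $O(m\epsilon^{-2})$ numbers. However, the inner value enters the gradient only through a $d$-dimensional vector, so sketching or local computation might remove most of the remaining cost. This raises the question: **How many bits does the inner function force the devices to exchange?**

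Oracle lower bounds do not answer it, because a device may send any message about its entire function. In fact, the natural guess $m\epsilon^{-2}$ is wrong whenever $d\ll1/\epsilon$. Our contributions are as follows.

- We prove that every protocol needs $\Omega(d\epsilon^{-2}+m\min\{\epsilon^{-2},\sqrt d\,\epsilon^{-3/2}\})$ bits under a polylogarithmic lower bound on $d$.
- We give an algorithm that matches this bound up to a constant. It assumes no smoothness beyond Lipschitz first derivatives.
- We give a cheaper protocol for exponentially large $m$. It shows that our dimension condition is necessary up to factors of $\log(1/\epsilon)$.

## 2 Related Work

**Federated compositional optimization.** Besides [1], algorithms for distributed compositions include FedNest [4], compressed tracking of inner values and Jacobians [5], and FedDRO [3]. The last work shows that two versions of FedAvg fail when inner values are shared only intermittently, and it then shares them at every iteration. Its negative result concerns those particular algorithms. We know of no earlier lower bound in terms of $m$ for arbitrary protocols.

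**Communication lower bounds.** Lower bounds for nonconvex optimization with compression [6, 7] build on the chains of Carmon et al. [11] and restrict the algorithm or its messages. Unrestricted bit complexity was studied for convex problems in [8, 9].

The closest work to our lower bound is that of Babichenko, Dobzinski and Nisan [10] on local search for a sum of two functions on a graph. We use their idea that a party can veto a state through its summand. Our binary counter of checkable states is inspired by the pebbling constructions of [13]. Recursive constructions have also recently given $\Omega(\epsilon^{-2})$ oracle bounds in fixed dimension [12]. Our communication problem is a variant of pointer chasing [14, 15] with planted intersections, which also appear in [16]. Its analysis uses the direct-sum and cut-and-paste ideas of [17].

**Lazy derivatives.** Reusing a matrix for $d$ steps comes from lazy Newton methods [18, 19], where the expression $\sqrt d\,\epsilon^{-3/2}$ arises under a Lipschitz Hessian assumption. We use the same schedule for the inner Jacobian. Quantizing changes rather than values goes back at least to [8].

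## 3 Preliminaries

### 3.1 Federated Compositional Minimax Optimization

Let $f$ and $g$ be the averages of the local functions in (1), and put

$$F(x,y)=f(g(x),y),\qquad \Phi(x)=\max_yF(x,y).$$

Throughout, $1\le d_2\le d\le m$. The AUC model of [1] has $d_2=1$ and $m=d$. The first three assumptions below are the noise-free assumptions of [1].

**Assumption 1.** The partial gradients $\nabla_gf^{(k)}$ and $\nabla_yf^{(k)}$ are $L_f$-Lipschitz, and the Jacobian $\nabla g^{(k)}$ is $L_g$-Lipschitz.

**Assumption 2.** $\|\nabla_gf^{(k)}\|\le C_f$ and $\|\nabla g^{(k)}\|\le C_g$.

**Assumption 3.** Each $f^{(k)}$ is $\mu$-strongly concave in $y$.

**Assumption 4.** The quantities $\Phi(0)-\inf\Phi$, $\|g^{(k)}(0)\|$ and $\|\nabla_yf^{(k)}(0,0)\|$ are at most $\Delta$.

The local functions may differ, as the formulation (1) allows. The proof in [1] additionally uses identical data distributions, which we do not assume.

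### 3.2 Problem Setup

Device $k$ knows $f^{(k)}$ and $g^{(k)}$ exactly and exchanges messages with a server. Computation, shared randomness and the number of rounds are unlimited. On every instance, the server must output an $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability at least $2/3$. We write $\mathsf B(d,m,\epsilon)$ for the least worst-case total number of bits of such a protocol.

**Notation.** Vectors carry the Euclidean norm, and linear and bilinear maps carry the operator norm. Logarithms are binary. We fix $K\ge2$ and positive constants $L_f,L_g,C_f,C_g,\Delta$ and $\mu\le L_f$. Hidden constants depend only on these, and $\epsilon$ is sufficiently small in terms of them.

## 4 Methodology

Algorithm 1 uses a routine $\mathrm{Avg}(q^{(k)};\rho)$ that gives all parties a common approximation, within $2\rho$, of the mean of the local quantities $q^{(k)}$. The routine transmits only quantized deviations from shared predictions (Lemma 5).

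For a small constant $c\in(0,1]$, set

$$\eta=c\epsilon,\qquad p=\lceil(d\epsilon)^{-1/2}\rceil,\qquad \theta=\frac{\mu}{16C_gL_f},\qquad \delta=\begin{cases}dp\eta,&d\epsilon\le1,\\1,&d\epsilon>1.\end{cases}$$

> **Algorithm 1: Lazy compositional gradient descent ascent**
>
> Start with $x=0$, $y=0$, $\hat J=0$. For $t=0,1,2,\dots$:
>
> 1. If $d\epsilon\le1$ and $dp$ divides $t$, set $\hat J\leftarrow\mathrm{Avg}(\nabla g^{(k)}(x);\delta)$.
> 2. If $p$ divides $t$, set $h\leftarrow\mathrm{Avg}(g^{(k)}(x);\eta)$ and then $v\leftarrow\mathrm{Avg}(\nabla_gf^{(k)}(h,y);p\eta)$.
> 3. Set $G_x\leftarrow\mathrm{Avg}\big(\hat J^\top\nabla_gf^{(k)}(h,y)+(\nabla g^{(k)}(x)-\hat J)^\top v;\eta\big)$ and $G_y\leftarrow\mathrm{Avg}(\nabla_yf^{(k)}(h,y);\eta)$.
> 4. If $\|G_y\|>\theta\epsilon$, set $y\leftarrow y+\eta G_y/\|G_y\|$.
> 5. Otherwise, if $\|G_x\|>\epsilon/2$, set $x\leftarrow x-\eta G_x/\|G_x\|$ and $h\leftarrow h-\eta\hat JG_x/\|G_x\|$.
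> 6. Otherwise, output $x$.

Only Step 3 communicates at every iteration, and its messages have dimension at most $d$. In that step, the errors of the stale Jacobian $\hat J$ and the stale outer gradient $v$ enter through their product. This product is $O(dp\eta\cdot p\eta)=O(\eta)$, which determines the period $p$.

## 5 Theoretical Analysis

Our main result says that this schedule cannot be improved, whatever the messages contain.

**Theorem 1.** *There is a constant $C$ such that, whenever $C\log(1/\epsilon)\log(m/\epsilon)\le d\le m$,*

$$\mathsf B(d,m,\epsilon)=\Omega\Big(\frac{d}{\epsilon^2}+m\min\Big\{\frac1{\epsilon^{2}},\frac{\sqrt d}{\epsilon^{3/2}}\Big\}\Big).$$

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 outputs an $\epsilon$-stationary point of $\Phi$ after $O(\epsilon^{-2})$ iterations. Each device sends and receives*

$$O\Big(\frac{d}{\epsilon^2}+m\min\Big\{\frac1{\epsilon^{2}},\frac{\sqrt d}{\epsilon^{3/2}}\Big\}\Big)$$

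*bits. The constants do not depend on $K$.*

**Remark 1.** LocalSCGDAM sends $O((d+m)\epsilon^{-3})$ numbers per device. For $d\ge1/\epsilon$, or for $m=d$, the optimal cost is $\Theta(m\epsilon^{-2})$ bits. For smaller $d$, the cost of the inner function falls by a further factor $\sqrt{d\epsilon}$, and no more. Theorem 1 covers stochastic algorithms, since its instances have zero noise. By Markov's inequality, it also covers the criterion $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$.

**Remark 2.** The saving is compatible with linear speedup. Suppose the devices have only unbiased oracles of bounded variance, with Jacobian noise measured in the Frobenius norm. Every quantity averaged in Algorithm 1 is affine in the oracle outputs, with bounded coefficients. Minibatches of size $O(1+1/(K\epsilon^2))$, clipped at norm $\mathrm{poly}(K/\epsilon)$ and quantized, therefore estimate each mean within $O(\eta)$ with probability $3/4$. A median selection among $O(\log(1/\epsilon))$ repetitions makes all calls accurate with probability $2/3$. This uses $\tilde O(1/(K\epsilon^4)+1/\epsilon^2)$ samples per device and increases the bit count only by logarithmic factors.

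The next result shows that the dimension condition in Theorem 1 cannot be dropped.

**Theorem 3.** *If $d\le1/\epsilon$, then $\mathsf B(d,m,\epsilon)\le O(m\,d^{2/3}\epsilon^{-4/3})+\epsilon^{-O(d)}$.*

**Remark 3.** When $\log m\ge C'd\log(1/\epsilon)$ for a large constant $C'$, the first term dominates. It is then $O((d\epsilon)^{1/6})$ times the expression in Theorem 1. So for $d\ll 1/\epsilon$, the law changes near $\log m\approx d$, up to factors of $\log(1/\epsilon)$.

**Challenges.** The lower bound hides $T\asymp\min\{\epsilon^{-2},\sqrt d\,\epsilon^{-3/2}\}$ independent keys of $\Theta(m)$ bits in the inner map. The outer function uses each key to choose the next descent direction. Three difficulties arise.

First, the Lipschitz Jacobian limits how fast new keys can appear. We store up to $\Theta(d)$ keys as Jacobian columns and replace them only during long moves.

Second, a wrong sequence of keys must not lead to a stationary point. We store a few past positions in a binary counter and let both parties check them.

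Third, these checks leak information, since every correct position is the intersection of two private lists. A stopping argument shows that a short protocol must nevertheless reveal a constant fraction of every key.

## 6 Conclusion

For a fixed number of devices and $C\log(1/\epsilon)\log(m/\epsilon)\le d\le m$, we determined the bit complexity of problem (1) up to a constant factor. The result concerns the generic class studied in [1], and the hard instances are not AUC losses. The optimal dependence on $K$ and on the condition number remains open, as does the tightness of Theorem 3.

## Appendix A: Proof

### A.1 Pointer Chasing with Checkable Positions

Fix positive integers $T,\ell,n$ and a finite alphabet $\Sigma$, and let $M=2^\ell$. For $t=1,\dots,T$, draw the following independently and uniformly:

- a key $u_t\in[M]$;
- a table $\varphi_t:[M]\to\mathbb Z_n$;
- a labeling $b_t:\mathbb Z_n\to\Sigma$;
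- $n-1$ decoy symbols from $\Sigma$.

Put

$$i_0=0,\qquad i_t=i_{t-1}+\varphi_t(u_t),\qquad a_t=b_t(i_t).$$

Let $A_t$ be the set consisting of $a_t$ and the decoys of time $t$, and let $B_t=b_t(\mathbb Z_n)$. Alice receives $(u_t,A_t)_{t\le T}$, and Bob receives $Y=(\varphi_t,b_t)_{t\le T}$.

**Lemma 1.** *Suppose $n\ge10^4T\ell$, $\ell\ge100\log n$ and $|\Sigma|\ge100$. A deterministic protocol whose output is a function of its transcript and equals $a_T$ with probability at least $0.6$ uses more than $T\ell/10$ bits.*

*Proof.* Suppose the transcript $\Pi$ has $C\le T\ell/10$ bits. We show that, for every $t$,

$$I(u_t;\Pi\mid u_{>t},Y)\ge\ell/5. \tag{2}$$

By the chain rule, the left sides sum to at most $C$, which is a contradiction.

*Isolating one step.* Fix $t$, write $u=u_t$ and $\varphi=\varphi_t$, and condition on

$$\Gamma=(u_{>t},\ \varphi_{\ne t},\ b_{<t},\ i_{t-1}).$$

Let $\mathcal U=\Sigma^{T-t+1}$. For $j\in\mathbb Z_n$, define

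$$L_j=\Big(b_s\big(i_{t-1}+j+\textstyle\sum_{t<s'\le s}\varphi_{s'}(u_{s'})\big)\Big)_{s=t}^T\in\mathcal U.$$

These strings rearrange the entries of $b_{\ge t}$, so they are independent and uniform. Bob's input is a function of $(\varphi,L)$.

Put $X_1=(a_t,\dots,a_T)=L_{\varphi(u)}$, and arrange the decoys of times $t,\dots,T$ into strings $X_2,\dots,X_n$. Let $Z=(u_{<t},A_{<t})$, which is conditionally independent of $(u,\varphi,L,X)$. Alice's input is a function of $(Z,u,X)$ that is symmetric in $X_1,\dots,X_n$.

Call this conditional law $P$. Let $Q$ be the law in which $X_1$ is instead an independent uniform string. Under $Q$, Alice's and Bob's variables are independent. Moreover, $P$ is $Q$ conditioned on $X_1=L_{\varphi(u)}$, an event of probability $1/|\mathcal U|$.

*Stopping.* Identify a node $\tau$ of the protocol tree with the event of reaching it. This event is a rectangle, meaning a product of an Alice event and a Bob event. Call $v\in[M]$ *heavy at $\tau$* if $Q(u=v\mid\tau)>M^{-1/2}$. Each node has at most $\sqrt M$ heavy values, and the root has none.

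Let $\Pi'$ be the first node of the run at which $u$ is heavy, or the final leaf if there is none. The event $\{u=v,\Pi'=\tau\}$ is either empty or the rectangle $\{u=v\}\cap\tau$. Given this event, under $Q$, the strings $X_1$ and $L_{\varphi(v)}$ are independent, and $(\varphi,L)$ has law $Q(\cdot\mid\tau)$.

Let $\alpha,\beta$ be the conditional densities of these two strings relative to the uniform law. Let $\Delta_A,\Delta_B$ be their total variation distances from uniform. We bound the expectations of $\Delta_A,\Delta_B$ under $Q$.

*Alice's string.* By independence and symmetry,

$$I_Q(X_1;u,\Pi')\le I_Q(X_1;\Pi\mid u)\le C/n.$$

Pinsker's inequality gives $\mathbb E\Delta_A\le\sqrt{C/n}$.

*Bob's string.* Let $k(\tau)=\log(1/Q(\tau))$. Conditioning on $\tau$ moves the product law of $(\varphi,L)$ by at most $k(\tau)$ in relative entropy. Define

$$e(v,\tau)=\mathbb E_{L\mid\tau}\,\mathrm{KL}\big(\mathrm{law}(\varphi(v)\mid L,\tau)\,\big\|\,\mathrm{unif}\big).$$

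The chain rule and superadditivity of relative entropy give

$$\sum_ve(v,\tau)\le k(\tau),\qquad\sum_j\mathrm{KL}\big(\mathrm{law}(L_j\mid\tau)\,\big\|\,\mathrm{unif}\big)\le k(\tau).$$

First replace $\varphi(v)$ by an independent uniform index, and then compare the selected string with a uniform one. Pinsker's inequality yields

$$\Delta_B\le\sqrt{e(v,\tau)}+\sqrt{k(\tau)/n}.$$

For the second term, $\mathbb Ek(\Pi')\le\mathbb Ek(\Pi)\le C$.

For the first term, charge the event $\{u=v,\Pi'=\tau\}$ to $(v,\tau)$ if $v$ is not heavy at $\tau$. Otherwise charge it to $(v,\tau^-)$, where $\tau^-$ is the parent of $\tau$. In the latter case the last bit was Alice's, because Bob's bits do not change the conditional law of $u$. Hence $e(v,\tau)=e(v,\tau^-)$.

The events charged to a pair $(v,\tau)$ are disjoint subsets of $\{u=v\}\cap\tau$, and $v$ is not heavy at that $\tau$. Therefore

$$\mathbb E\,e(u,\Pi')\le M^{-1/2}\sum_\tau Q(\tau)k(\tau)\le C^2M^{-1/2},$$

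since the nodes of depth $i$ contribute at most $i$ to the sum. Altogether,

$$\mathbb E(\Delta_A+\Delta_B)\le2\sqrt{C/n}+CM^{-1/4}\le0.01.$$

*Returning to $P$.* For $x\in\mathcal U$,

$$P(u=v,\Pi'=\tau,X_1=x)=Q(u=v,\Pi'=\tau)\,\frac{\alpha(x)\beta(x)}{|\mathcal U|}.$$

We have $(1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+$. So the $P$-law of $(u,\Pi',X_1)$ is within $0.01$ in total variation of a law in which $X_1$ is uniform and independent of $(u,\Pi')$.

If $u$ never becomes heavy, then $\Pi'$ is a leaf and determines the output. Thus the $P$-probability that $u$ never becomes heavy and the output is correct is at most $0.01+1/|\Sigma|\le0.02$.

Now average over $\Gamma$. With probability at least $1/2$, the key $u_t$ is heavy at some node of the run. It then lies in a list determined by $(\Pi,\Gamma)$, of size at most $(C+1)\sqrt M\le M^{0.51}$. Hence $H(u_t\mid\Pi,\Gamma)\le1+0.755\ell$. Since $\Gamma$ is a function of $(u_{>t},Y,i_{t-1})$,

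$$H(u_t\mid\Pi,u_{>t},Y)\le1+0.755\ell+\log n\le0.8\ell.$$

As $H(u_t\mid u_{>t},Y)=\ell$, this proves (2). ∎

### A.2 The Hard Functions

Hidden constants in this subsection are absolute. Let $T=2^J-1$ and $N=2^{J_0}$, where $0\le J_0<J$. Let $p\ge p_0$ and $r_0=C_0p$, where $p_0$ and $C_0$ are large absolute constants fixed in the proof of Lemma 4.

**One register.** Choose unit vectors $c_a\in\mathbb R^{d_0}$, for $a\in\Sigma$, with pairwise inner products at most $1/8$. Random sign vectors achieve this with $d_0=O(\log|\Sigma|)$. Put

$$\nu(z)=\sqrt{1+\|z\|^2},\qquad s_a(z)=4\langle c_a,z\rangle-3\nu(z).$$

Since $\|c_a+c_b\|\le3/2$ for $a\ne b$, we have

$$s_a+s_b<0\ \ (a\ne b),\qquad s_a\le\nu,\qquad1\le\|\nabla s_a\|\le7,\qquad\|\nabla^2s_a\|\le3/\nu. \tag{3}$$

**Lemma 2.** *Suppose $\|\nabla\nu(z)-\lambda\nabla s_a(z)\|\le1/16$. Then:*

*(a) $\lambda\le17/16$;*

*(b) if $\lambda\le0$, then $s_a(z)\le0$;*

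*(c) if $\lambda\ge0$, then $s_a(z)\ge-15$.*

*Proof.* Write $v=\nabla\nu(z)$. Then $\|v\|<1$, $\nu=(1-\|v\|^2)^{-1/2}$, $s_a=\nu\,(4\langle c_a,v\rangle-3)$ and $\nabla s_a=4c_a-3v$. Part (a) follows from $\|\nabla s_a\|\ge1$.

For (b), suppose $s_a>0$. Then $\langle c_a,v\rangle>3/4$, so $\langle\nabla s_a,v\rangle>0$. Thus $\|v-\lambda\nabla s_a\|\ge\|v\|>3/4$, a contradiction.

For (c), the vector $v$ is within $1/16$ of $\frac{4\lambda}{1+3\lambda}c_a$, so $\langle c_a,v\rangle\ge\|v\|-1/8$. If $\|v\|\ge7/8$, this gives $s_a\ge0$. Otherwise $\nu\le8/\sqrt{15}$, and $s_a\ge-7\nu\ge-15$. ∎

**Scales and profiles.** Define

$$r_j=\begin{cases}r_0(3/2)^j,&j<J_0,\\ r_0N(3/2)^{j-J_0},&j\ge J_0,\end{cases}\qquad D_j=\sum_{i<j}(D_i+8r_i).$$

Then $r_{j+1}\ge\frac32r_j$, $r_j\le r_02^j$ and $\sum_jr_j2^{-j}\le8r_0$. The recursion $D_{j+1}=2D_j+8r_j$ gives $D_j\le32r_02^j$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'\le2$. Define

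$$\begin{aligned}
\chi(w)&=1-\sigma(\|w\|-1),\\
\psi(s)&=2\int_{-\infty}^s\sigma(s'+16)\,\sigma(18-s')\,ds',\\
q_j(s)&=2\int_{-\infty}^s\sigma(s'-16)\,\sigma(4r_j+1-s')\,ds',\\
R_j(s)&=q_j(s)+D_j\,\sigma(s/r_j-1),\\
\omega_j(s)&=1-\sigma(s/r_j-1)+\sigma(s/r_j-3).
\end{aligned}$$

We use the following properties.

- The bump $\chi$ equals $1$ on the unit ball and vanishes outside radius $2$. Its first two derivatives are $O(1)$ in every dimension.
- The push $\psi$ lies in $[0,68]$. Its derivative equals $2$ on $[-15,17]$ and vanishes outside $(-16,18)$.
- The reward $R_j$ is nondecreasing and vanishes on $(-\infty,16]$. Also $q_j'=2$ on $[17,4r_j]$, $R_j(18)\le4$, and $R_j\le D_j+8r_j$.
- The gate $\omega_j\in[0,1]$ equals $1$ outside $(r_j,4r_j)$ and vanishes on $[2r_j,3r_j]$.

**The counter.** Let $z=(z_0,\dots,z_{J-1})$ with $z_j\in\mathbb R^{d_0}$, and let $S_j=\max_as_a(z_j)$. If $S_j>0$, the maximizer is unique by (3), and we say that register $j$ *shows* this symbol. The register is *set* if $S_j>2.5r_j$. Define

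$$t(z)=\sum_{i\text{ set}}2^i,\qquad t_j(z)=2^j+\sum_{i>j,\ i\text{ set}}2^i,\qquad W_j(z)=\prod_{i\ge j}\omega_i(S_i),$$

with $W_J=1$. The lowest set register has $t_j=t$, and the lowest unset register has $t_j=t+1$.

Let $\alpha_j=1$ if each register $i\in\{j\}\cup\{i>j:i\text{ set}\}$ shows a symbol of $A_{t_i}$, and let $\alpha_j=0$ otherwise. Define $\beta_j$ in the same way using $B_{t_i}$. Put $\rho_j=\alpha_j+\beta_j-1\in\{-1,0,1\}$.

**Displaying the keys.** For each $t$, fix public codewords $\kappa_t(u)\in\mathbb R^{m'}$, $u\in[M]$, of norm $5$ and pairwise distance at least $5$. Put $w_t=\kappa_{t+1}(u_{t+1})$ for $0\le t<T$, and $w_T=0$. Let $U_i$ be the matrix with columns $w_{iN},\dots,w_{iN+N-1}$.

Call an input of Section A.1 *good* if every $b_t$ is injective, every $A_t\cap B_t$ equals $\{a_t\}$, and every $\|U_i\|$ is at most a fixed absolute constant. For the rest of this subsection the input is good.

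We add a variable $\xi$, a target $\xi^*(z)$ and a display $w(z,\xi)$. There are two variants, one for each term of Theorem 1. In both, $t=t(z)$.

- *Variant I.* Here $\xi\in\mathbb R^N$, with standard basis $e_0,\dots,e_{N-1}$, and
$$\xi^*=pW_0\,e_{t\bmod N},\qquad w=p^{-1}W_{J_0}\,\chi(\xi/r_{J_0})\,U_{\lfloor t/N\rfloor}\,\xi.$$
- *Variant II.* Here $N=1$, $\xi\in\mathbb R^{m'}$, and
$$\xi^*=pW_0\,w_t,\qquad w=\xi/p.$$

In both variants,

$$W_0(z)=1\quad\Longrightarrow\quad w(z,\xi^*(z))=w_{t(z)}. \tag{4}$$

**Reading the keys.** Suppose $t=t(z)<T$, and let $j_*$ be the lowest unset register. If $t>0$ and the lowest set register shows $b_t(i)$, put $\iota=i$. Otherwise put $\iota=0$. Define

$$b(z,u)=b_{t+1}(\iota+\varphi_{t+1}(u)),\qquad\Psi(z,w)=W_0\sum_{u\in[M]}\chi(w-\kappa_{t+1}(u))\,\psi\big(s_{b(z,u)}(z_{j_*})\big).$$

The bumps in this sum have disjoint supports. When $t(z)=T$, put $\Psi=0$.

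Finally, define

$$\begin{aligned}
F_A(z,\xi)&=\sum_j\nu(z_j)+\nu(\xi-\xi^*(z))+\sum_jW_{j+1}(1-\alpha_j)R_j(S_j),\\
F_B(z,w)&=-\sum_jW_{j+1}\beta_jR_j(S_j)-\Psi(z,w),\\
\Phi_0(z,\xi)&=F_A(z,\xi)+F_B(z,w(z,\xi)).
\end{aligned}$$

Alice can construct $F_A$ and the map $w$ from her input, and Bob can construct $F_B$ from his.

**Lemma 3.** *These functions are smooth and satisfy the following bounds.*

*(a) $\|\nabla\xi^*\|=O(1/C_0)$ and $\|\nabla w\|=O(1/p)$.*

*(b) $\|\nabla^2w\|=O(1/(Np^2))$ in Variant I, and $\nabla^2w=0$ in Variant II.*

*(c) $F_A$ and $F_B$ have gradients of norm $O(2^{J/2})$ and Hessians of norm $O(1)$.*

*(d) $\Phi_0(0)-\inf\Phi_0=O(r_02^J)$.*

*Proof.* Where $S_j>0$, it coincides locally with a single $s_a(z_j)$. Both $R_j$ and $\omega_j$ are constant below $16$, so $R_j(S_j)$ and $\omega_j(S_j)$ are smooth.

Whether register $i$ is set, and which symbol it shows if it is set, are locally constant except where $S_i=2.5r_i$. Every expression that uses these data is multiplied by $\omega_i(S_i)$, which vanishes near such points. The dependence of $\alpha_j,\beta_j$ on the symbol of register $j$ is likewise multiplied by $R_j(S_j)$, which vanishes near any point where that symbol changes. So all the functions are smooth, and we may differentiate them with the discrete data held fixed.

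Where $\omega_i'\ne0$, (3) gives $\nu(z_i)\ge r_i$. Hence the first and second derivatives of $\omega_i(S_i)$ are $O(1/r_i)$ and $O(1/r_i^2)$. The same holds for $\sigma(S_i/r_i-1)$. Since the radii grow geometrically,

$$\|\nabla W_j\|=O(1/r_j),\qquad\|\nabla^2W_j\|=O(1/r_j^2). \tag{5}$$

This gives $\|\nabla\xi^*\|=O(p/r_0)$ and $\|\nabla^2\xi^*\|=O(1)$.

Let $r=r_{J_0}=C_0Np$. The map $\xi\mapsto\chi(\xi/r)\xi$ has norm $O(r)$, first derivative $O(1)$ and second derivative $O(1/r)$. With (5) and $\|U_i\|=O(1)$, this gives $\|\nabla w\|=O(1/p)$ and $\|\nabla^2w\|=O(1/(pr))$ in Variant I. Variant II is immediate. This proves (a) and (b).

For (c), the functions $\Psi$ and $\nu(\xi-\xi^*)$ have first and second derivatives $O(1)$. The sum $\sum_j\nu(z_j)$ has gradient norm at most $\sqrt J$ and Hessian norm at most $1$.

It remains to bound the sums of terms $W_{j+1}R_j(S_j)$. The $j$-th gradient has norm $O((D_j+r_j)/r_j)=O((4/3)^j)$, and these sum to $O(2^{J/2})$. In the Hessian, the parts $W_{j+1}\nabla^2[q_j(S_j)]$ are $O(1)$ and occupy distinct diagonal blocks. All other parts of the $j$-th Hessian have norm $O((D_j+r_j)/r_j^2)=O((8/9)^j)$, which is summable.

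For (d), we have $\Phi_0(0)\le J+1+5p$ and $\Phi_0\ge J+1-D_J-68$. ∎

**Lemma 4.** *If $\|\nabla\Phi_0(z,\xi)\|\le1/32$, then register $0$ shows $a_T$.*

*Proof.* Differentiating in $z_j$ gives

$$\nabla_{z_j}\Phi_0=\nabla\nu(z_j)-\lambda_j\nabla S_j-\pi_j+\mathrm{err}_j, \tag{6}$$

where

$$\lambda_j=W_{j+1}\big[\rho_jR_j'(S_j)+\omega_j'(S_j)E_j\big],\qquad E_j=\sum_{i<j}\rho_iR_i(S_i)\prod_{i<l<j}\omega_l(S_l)\le D_j.$$

The term $\lambda_j\nabla S_j$ is read as zero when $S_j\le16$.

The term $\pi_j$ comes from differentiating $\psi$. It is zero unless $j=j_*$ and some bump $u$ is active. In that case it equals $W_0\,\chi(w-\kappa_{t+1}(u))\,\psi'(s_b)\nabla s_b$, with $b=b(z,u)$. If $S_j>18$, then (3) gives $|s_b(z_j)|>18$ for every $b$, so $\pi_j=0$.

The term $\mathrm{err}_j$ collects the dependence on $z_j$ through $\xi^*$, through $w$, and through the factor $W_0$ of $\Psi$. By Lemma 3(a) and (5), its norm is $O(1/C_0+1/p)$. Choose $C_0$ and $p_0$ so that $\|\mathrm{err}_j\|\le1/64$ and $56/r_0\le1/64$. Note also that $j/r_j\le1/r_0$.

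*Step 1: $S_j>18$ implies $\rho_j=1$.* Otherwise take the smallest $j$ with $S_j>18$ and $\rho_j\le0$. Each $i<j$ has $\rho_i=1$ or $R_i(S_i)\le4$, so $E_j\ge-4j$.

- If $j$ is unset, then $-2/r_j\le\omega_j'(S_j)\le0$, so $\omega_j'E_j\le8/r_0$.
- If $j$ is set, then $\rho_i\le\rho_j\le0$ for all $i<j$, because the checks for $i$ include those for $j$. So $E_j\le0$, while $\omega_j'(S_j)\ge0$.

In both cases $\lambda_j\le8/r_0$. By (6), the number $\min\{\lambda_j,0\}$ satisfies the hypothesis of Lemma 2, with error at most $1/32+1/64+56/r_0\le1/16$. Part (b) of that lemma contradicts $S_j>18$. This proves the claim, and it follows that $E_j\ge-4j$ for every $j$.

*Step 2: no register has $18<S_j<4r_j$.* Otherwise take the largest such $j$. Then $W_{j+1}=1$ and $\rho_j=1$, so

$$\lambda_j=2+\frac{D_j-E_j}{r_j}\,\sigma'\Big(\frac{S_j}{r_j}-1\Big)+\frac{E_j}{r_j}\,\sigma'\Big(\frac{S_j}{r_j}-3\Big)\ge2-\frac8{r_0}.$$

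This contradicts Lemma 2(a). Consequently $W_0=1$, and every unset register has $S_j\le18$. By Step 1 and goodness, every set register $j$ shows $a_{t_j}$.

*Step 3: $t(z)=T$.* Suppose $t=t(z)<T$. We have

$$\nabla_\xi\Phi_0=\nabla\nu(\xi-\xi^*)+O(1/p).$$

For large $p_0$, this forces $\|\xi-\xi^*\|\le1$. By (4) and Lemma 3(a), $\|w-w_t\|=O(1/p)\le1$. So the bump of the true key $u_{t+1}$ equals $1$.

Step 2 gives $\iota=i_t$. Thus, for $j=j_*$, we have $\pi_j=\psi'(s_b)\nabla s_b$ with $b=a_{t+1}$. Also $t_j=t+1$, $S_j\le18$ and $\lambda_j=\rho_jq_j'(S_j)$.

Suppose $S_j>16$ and register $j$ shows a symbol other than $b$. Then $\rho_j\le0$ by goodness, and $\pi_j=0$ because $s_b<-16$. This contradicts Lemma 2(b).

In every other case, (6) reads

$$\nabla_{z_j}\Phi_0=\nabla\nu-\lambda\nabla s_b+\mathrm{err}_j,\qquad\lambda=\psi'(s_b)+q_j'(s_b)\ge0.$$

Lemma 2(c) gives $s_b\in[-15,18]$. On this interval $\lambda\ge2$, which contradicts Lemma 2(a).

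Hence all registers are set and $t_0=T$. By Step 2, register $0$ shows $a_T$. ∎

### A.3 Proof of Theorem 1

*Parameters.* Let $\gamma>0$ be a small constant, and put $\tau=32\epsilon/\gamma^3$.

- In Variant I, let $N$ be the largest power of two not exceeding $\min\{d/2,1/\tau\}$. Set $p=p_0(N\tau)^{-1/2}$ and $m'=\lfloor m/2\rfloor$.
- In Variant II, set $p=p_0$ and $m'=\lfloor d/2\rfloor$.

In both variants, let $2^J$ be the largest power of two not exceeding $1/(p\tau^2)$. For small $\epsilon$, we have $J>J_0$. Set

$$\ell=\lfloor m'/20\rfloor,\qquad n=10^4T\ell,\qquad|\Sigma|=200Tn^2.$$

Then $J=O(\log(1/\epsilon))$, while $d_0$ and $\log n$ are $O(\log(m/\epsilon))$. The hypothesis on $d$ therefore ensures that $Jd_0+1\le d/2$ and that Lemma 1 applies.

*Most inputs are good.* Draw all codewords independently as sign vectors scaled by $5/\sqrt{m'}$. By Hoeffding's inequality, the distance condition fails with probability at most $TM^2e^{-m'/8}$.

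An $m'\times N$ matrix of independent signs, with $N\le m'$, has norm $O(\sqrt{m'})$ except with probability $2e^{-m'}$ [21, Theorem 4.4.5]. So for any fixed keys, the bounds on the $\|U_i\|$ fail with probability at most $2(T+1)e^{-m'}$. Both failure probabilities are below $10^{-3}$.

By averaging, we can fix separated codebooks for which the norm bounds hold for at least $99\%$ of the key sequences. The other two conditions for goodness fail with probability at most $2Tn^2/|\Sigma|=0.01$. An input is therefore good with probability at least $0.98$.

*The instance.* For a good input, define

$$g_0(z,\xi)=\big(z,\ w(z,\xi),\ \tau F_A(z,\xi)\big),\qquad f_0(z,w,a)=F_B(z,w)+a/\tau.$$

Then $f_0\circ g_0=\Phi_0$. The input and output dimensions of $g_0$ are at most $d$ and $m$, and we pad them with unused coordinates. Lemma 3 and our choice of parameters give

$$\|\nabla g_0\|=O(1),\quad\|\nabla^2g_0\|=O(\tau),\quad\|\nabla f_0\|=O(1/\tau),\quad\|\nabla^2f_0\|=O(1).$$

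Moreover, $\|g_0(0)\|=O(1)$ and $\Phi_0(0)-\inf\Phi_0=O(\tau^{-2})$.

Give device 1 the inner function $K\gamma\tau\,g_0(x/\tau)$, and give the other devices the zero inner function. Give device 2 the outer function

$$f^{(2)}(h,y)=K\gamma^3\tau^2f_0\big(h/(\gamma\tau)\big)-\tfrac\mu2\|y\|^2,$$

and give the other devices $-\frac\mu2\|y\|^2$. Apart from this quadratic term, all first and second derivatives are $O(K\gamma)$. So are the quantities in Assumption 4. Assumptions 1–4 therefore hold when $\gamma$ is a small enough constant. Finally,

$$\Phi(x)=\gamma^3\tau^2\Phi_0(x/\tau),\qquad\nabla\Phi(x)=32\epsilon\,\nabla\Phi_0(x/\tau).$$

*The reduction.* Take an optimization protocol of cost $\mathsf B$. Alice simulates device 1, and Bob simulates the server and the other devices. On inputs that are not good, they behave arbitrarily within the same budget. At the end, Bob announces the symbol shown by register $0$ of $x/\tau$.

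By Lemma 4, this symbol is $a_T$ with probability at least $0.98\cdot\frac23>0.6$. Fixing the randomness and applying Lemma 1 gives $O(\mathsf B)+\lceil\log|\Sigma|\rceil>T\ell/10$. Hence $\mathsf B=\Omega(T\ell)$.

In Variant I, $T\ell=\Theta(m\sqrt N\,\epsilon^{-3/2})$ with $N=\Theta(\min\{d,1/\epsilon\})$. In Variant II, $T\ell=\Theta(d\epsilon^{-2})$. The larger of the two bounds is at least half their sum. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Let the $q^{(k)}$ lie in an $n$-dimensional normed space. Suppose device $k$ and the server share a prediction within $R$ of $q^{(k)}$, and all parties share a prediction within $R$ of the mean. Then $O(n\log(2+R/\rho))$ bits per device suffice for the server to decode each $q^{(k)}$ within $\rho$ and to broadcast the mean within $2\rho$.*

*Proof.* By a volume argument, a ball of radius $R$ has a $\rho$-net with at most $(1+2R/\rho)^n$ points. Each device sends the index of a nearest net point around its prediction. The server averages the decoded points. It encodes the result in the same way, using radius $R+\rho$ around the common prediction. ∎

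In Algorithm 1, the predictions for each quantity are the local and common values decoded at its previous call, and are initially zero. After each move of $x$, the predictions of the inner values are advanced using the corresponding local or common decoded Jacobian. These Jacobians are zero when $d\epsilon>1$. The radii $R$ are the a priori bounds derived below, which all parties know.

*Accuracy.* The hidden constants in this paragraph do not depend on $c$. Our parameters satisfy $\eta\le\delta\le2$ and $p\delta\le4$, and every move has length $\eta$. Hence, at every execution of Step 3,

$$\|\hat J-\nabla g(x)\|=O(\delta),\qquad\|h-g(x)\|=O(\eta+p\delta\eta)=O(\eta),\qquad\|v-\nabla_gf(h,y)\|=O(p\eta).$$

The same bounds hold for the local predictions of the corresponding local quantities. The mean of the vectors defining $G_x$ equals

$$\nabla g(x)^\top\nabla_gf(h,y)+(\nabla g(x)-\hat J)^\top\big(v-\nabla_gf(h,y)\big)=\nabla_xF(x,y)+O(\eta).$$

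So $G_x$ and $G_y$ are within $O(\eta)$ of $\nabla_xF$ and $\nabla_yF$.

*Descent.* The maximizer $y_*(x)$ is $C_gL_f/\mu$-Lipschitz, and $\nabla\Phi(x)=\nabla_xF(x,y_*(x))$ by Danskin's theorem. Thus $V=2\Phi-F$ has an $O(1)$-Lipschitz gradient. Also $V\ge\inf\Phi$, and strong concavity gives

$$V(0,0)-\inf\Phi\le\Delta+\frac{\|\nabla_yF(0,0)\|^2}{2\mu}=O(1).$$

Step 4 decreases $V$ by at least $\eta\theta\epsilon-O(\eta^2)$. When Step 4 does not apply,

$$\|\nabla\Phi-\nabla_xF\|\le\frac{C_gL_f}{\mu}\|\nabla_yF\|\le\frac\epsilon{16}+O(\eta).$$

Then $\|\nabla_xV-G_x\|\le\epsilon/8+O(\eta)$, so Step 5 decreases $V$ by at least $3\eta\epsilon/8-O(\eta^2)$.

For a small enough constant $c$, every move therefore decreases $V$ by $\Omega(\epsilon^2)$. The algorithm stops after $I=O(\epsilon^{-2})$ iterations. At that point $\|\nabla\Phi\|\le\epsilon/2+\epsilon/16+O(\eta)\le\epsilon$.

*Bits.* After their first calls, Steps 1 and 2 have $R/\rho=O(1)$. By Lemma 5, they cost $O(md)$ bits every $dp$ iterations and $O(m)$ bits every $p$ iterations. Their total is $O(mI/p)$.

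The local vectors in Step 3 normally change by $O(\eta)$ between iterations. The change is $O(p\eta)$ when Step 2 runs, and $O(dp\eta)$ when Step 1 also runs. The respective costs are $O(d)$, $O(d\log(2p))$ and $O(d\log(2dp))$. Given how often each case occurs, their total is $O(dI)$.

The first calls cost $O(m\log(1/\epsilon))$ bits, plus $O(md\log(1/\epsilon))$ when $d\le1/\epsilon$. Both amounts are $O(m\epsilon^{-2}/p)$. Since $1/p\le\min\{1,\sqrt{d\epsilon}\}$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Let $\bar f(h)=\max_yf(h,y)$. By Danskin's theorem, $\bar f$ is $C_f$-Lipschitz and has an $O(1)$-Lipschitz gradient. For a small constant $c$, put $s=c(\epsilon/d^2)^{1/3}$ and $\delta=ds$.

The protocol visits centers $x_0=0,x_1,\dots$, with consecutive centers at most $s$ apart. We cap their number at $O(1/(\epsilon s))$, so all points considered have norm $O(1/\epsilon)$.

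*A local model.* As in Section A.4, refresh $\hat J$ to accuracy $\delta$ at every $d$-th center, and refresh $h$ to accuracy $\delta s$ at every center. This costs $O(m)$ bits per center on average, plus $O(md\log(1/\epsilon))$ bits at the start.

On the ball $\mathcal B_t$ of radius $s$ around $x_t$, the shared map $\hat g(x)=h+\hat J(x-x_t)$ is within $O(\delta s)$ of $g$. Therefore

$$\Phi(x)=\bar f(\hat g(x))+\big\langle\nabla\bar f(\hat g(x)),\,g(x)-\hat g(x)\big\rangle+O(\delta^2s^2),\qquad\delta^2s^2=c^3\epsilon s. \tag{7}$$

*Evaluating the model.* For a given $x\in\mathcal B_t$, the first two terms of (7) can be estimated at a cost independent of $m$.

The devices first run gradient ascent in $y$ with rounded messages. Since $d_2\le1/\epsilon$, this finds the maximizer at $\hat g(x)$ to any fixed polynomial accuracy in $\epsilon$, using $\mathrm{poly}(1/\epsilon)$ bits. They then send the rounded scalars $f^{(k)}(\hat g(x),y)-f^{(k)}(0,0)$, which have size $\mathrm{poly}(1/\epsilon)$.

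Up to the error in $y$, the second term of (7) is the average of the $K^2$ inner products

$$\big\langle\nabla_gf^{(k)}(\hat g(x),y),\ g^{(k')}(x)-\hat g(x)\big\rangle.$$

Each vector here is held by one device and has norm $O(1/\epsilon)$. For a shared random sign vector $\zeta$, the product $\langle\zeta,a\rangle\langle\zeta,b\rangle$ has mean $\langle a,b\rangle$ and variance at most $2\|a\|^2\|b\|^2$, as in [20].

We use a median of means of these products, rounding the transmitted scalars and clipping them at $\mathrm{poly}(1/\epsilon)$. By Chebyshev's inequality, clipping affects a given group with probability at most $1/10$. For small $c$, we thus estimate $\Phi(x)-f(0,0)$ within $\epsilon s/100$ using $\mathrm{poly}(1/\epsilon)$ bits. The failure probability can be made $\epsilon^{C'd}$ for any constant $C'$.

*Moving the center.* Evaluate the model on a net of $\mathcal B_t$ that contains $x_t$ and has mesh $\epsilon s/(100C_fC_g)$. Such a net needs only $\epsilon^{-O(d)}$ points. For large $C'$, all estimates in the run are accurate with probability at least $2/3$. Assume that they are.

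If some estimate is at least $\epsilon s/8$ below that of $x_t$, move to that point. This decreases $\Phi$ by at least $\epsilon s/10$, so it happens only $O(1/(\epsilon s))=O(d^{2/3}\epsilon^{-4/3})$ times. When there is no such point,

$$\Phi\ge\Phi(x_t)-\epsilon s/6\quad\text{on }\mathcal B_t. \tag{8}$$

*Finishing.* From this last center, run normalized gradient descent on $\Phi$ with step $\eta=s/\lceil s/(c\epsilon)\rceil\le c\epsilon$. Compute each gradient within $\epsilon/10$ by successively averaging the inner value, solving for $y$, averaging the outer gradient, and averaging the Jacobian–vector products. This costs $O(m\log(1/\epsilon))+\mathrm{poly}(1/\epsilon)$ bits per step. Stop when the estimate has norm at most $0.9\epsilon$.

For small $c$, each step decreases $\Phi$ by at least $\epsilon\eta/2$. Taking $s/\eta$ steps would stay inside $\mathcal B_t$ and contradict (8). So this phase returns an $\epsilon$-stationary point within $O(\epsilon^{-2/3})$ steps.

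The total cost is $O(m\,d^{2/3}\epsilon^{-4/3})+\epsilon^{-O(d)}$ bits. ∎
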